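# How Much Must Nature Hide? Least Favorable Priors for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In Eberhardt's game of causal discovery, Nature draws a causal graph over $N$ variables and the Scientist must identify it by intervening on one variable at a time. For $N\ge4$ the uniform distribution over complete graphs forces $(2N-1)/3$ experiments on average, and no distribution forces more. This paper asks how much of that randomness Nature needs. We determine all of Nature's equilibrium strategies. They are the strictly positive distributions over complete graphs that are linear combinations of products of the orientations of disjoint edges. We then show that any prior over causal graphs with entropy at most $N\ln k$, where $1\le k\le N/90$, lets the Scientist save at least a constant times $N/k^2$ experiments, and that this order is best possible.

**Keywords:** causal discovery, interventions, game theory, least favorable prior, background knowledge, entropy

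## 1. Introduction

A scientist rarely begins an investigation in complete ignorance. She may have been told the likely direction of some edges, or she may be able to exclude most causal structures. One expects such information to shorten the search. It turns out that some quite specific information saves nothing, and that a great deal of information can save almost nothing.

Eberhardt (2010) supplies the setting in which to make this precise. Building on Wald (1950), he treats discovery as a zero-sum game between Nature and a Scientist. He computes its value for single interventions and exhibits one equilibrium strategy for Nature. He notes that the equilibrium is essentially unique for two variables, but does not consider uniqueness in general.

Later work has concentrated on the Scientist. Hu et al. (2014) and Shanmugam et al. (2015) analyze mixed strategies with several interventions per experiment. Choo et al. (2022) characterize the experiments that verify a given graph. Closest to our concern, Choo et al. (2023) use a possibly incorrect advice graph to search at a cost within a logarithmic factor of verification, where the factor depends on the quality of the advice. For single interventions on complete graphs, guarantees with a multiplicative slack cannot detect what information is worth, since everything takes place between the $\lfloor N/2\rfloor$ experiments needed for verification and the $N-1$ that always suffice.

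We take Nature's side and ask two questions that, to our knowledge, have not been considered. Which distributions make discovery as hard as it can be? And how much easier must discovery become when Nature has less to hide?

## 2. Least Favorable Priors

Nature draws a directed acyclic graph (DAG) $G$ over $N\ge4$ variables from a prior $P$. There are no latent variables. An experiment is a passive observation or a randomization of one variable, which deletes the edges into that variable. It returns the independence relations implied by the resulting graph. The Scientist chooses experiments adaptively and eventually names a graph. Each experiment costs one unit, and a wrong answer has infinite cost.

Let $B(P)$ be the expected cost of her best response to $P$. This is the least expected number of experiments among strategies that are correct with probability one under $P$. Eberhardt's theorem, which our proofs also recover, states that

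$$\max_P B(P)=v_N:=\frac{2N-1}{3}.$$

Nature's equilibrium strategies are the priors that attain the maximum. We call them *least favorable*. For any prior, the *shortfall* $v_N-B(P)$ is the number of experiments that the Scientist saves by knowing it. We compare the shortfall with the entropy $H(P)=-\sum_G P(G)\ln P(G)$.

## 3. Discovery in Complete Graphs

A complete DAG is an order of the variables. An intervention on $x$ reveals which variables come before $x$ and which come after, and nothing more. The Scientist's knowledge is therefore a division of the variables into consecutive *blocks* whose internal orders are unknown. An intervention splits a block into the target, the members before it and the members after it.

A block of two costs one experiment whichever member she chooses, unless she is already certain of its order. Her choice first matters in a block of three.

### 3.1 Example: A Block of Three Variables

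Let $\{x,y,z\}$ be a block in which all six orders are possible. An intervention on the middle variable resolves the block, while either of the others leaves a block of two. The expected cost is thus 2 minus the probability of hitting the middle, which is $5/3$ under the uniform prior.

Now let an informant who is right nine times out of ten report that $x\to y$. The posterior is as follows.

| Middle variable | Order | Probability | Reverse order | Probability | Total |
|---|---|---|---|---|---|
| $x$ | $zxy$ | 9/30 | $yxz$ | 1/30 | 1/3 |
| $y$ | $xyz$ | 9/30 | $zyx$ | 1/30 | 1/3 |
| $z$ | $xzy$ | 9/30 | $yzx$ | 1/30 | 1/3 |

The cost is still $5/3$. A second, independent report that $y\to z$ is equally useless by itself. Together, however, the two reports put $y$ in the middle with probability $41/59$, and the cost drops to about $1.31$.

Call a function $f$ on orders *balanced* if it never favors one of three consecutive variables for the middle place. That is, for every order $u\,xyz\,w$, where $u$ and $w$ are possibly empty strings of variables,

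$$f(u\,xyz\,w)+f(u\,zyx\,w)=f(u\,yxz\,w)+f(u\,zxy\,w).\tag{1}$$

This local condition governs the whole game.

## 4. General Results

For a complete graph $G$, let $s_{xy}(G)=1$ if $x\to y$ and $s_{xy}(G)=-1$ if $y\to x$. Label the variables $1,\dots,N$. A *matching* is a set $M$ of disjoint pairs of variables, possibly empty. Put

$$\chi_M(G)=\prod_{\{x,y\}\in M,\ x<y}s_{xy}(G).$$

**Theorem 1** *For $N\ge4$, a prior $P$ is least favorable if and only if it vanishes on every incomplete graph, is positive on every complete graph, and on complete graphs has the form*

$$P(G)=\frac1{N!}\Big(1+\sum_{M\neq\emptyset}c_M\,\chi_M(G)\Big).\tag{2}$$

*The real coefficients $c_M$ are uniquely determined by $P$.* ■

All sufficiently small coefficients are allowed. The dimension of the set of equilibrium strategies is therefore the number of nonempty matchings, which is 9, 25 and 75 for four, five and six variables. Nature may, for instance, favor even orders over odd ones by any finite factor, since the sign of a permutation satisfies (1).[^1]

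The theorem says exactly when independent reports on edges are useless.

**Corollary 1** *Let the true graph be uniform over complete graphs. An informant reports the direction of each edge in a fixed set $E$. Errors are independent of one another and of the graph, with known probabilities strictly between $0$ and $1/2$. The reports lower the optimal expected number of experiments if and only if two edges of $E$ share a variable.* ■

Nature can thus give away almost $\lfloor N/2\rfloor$ bits for free. Up to a factor of about two, this is the limit.

**Corollary 2** *Every least favorable prior satisfies $P(G)\le 2^{N-1}/N!$ for all $G$. In particular, $H(P)\ge\ln N!-(N-1)\ln2$.* ■

Any prior of lower entropy can be exploited. Our second result says by how much. It applies to arbitrary priors over all DAGs.

**Theorem 2** *There are absolute constants $c_1,c_2>0$ such that the following hold for all real $k$ with $1\le k\le N/90$.*

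*(i) For every prior with $H(P)\le N\ln k$, some strategy that is correct on every DAG uses at most $v_N-c_1N/k^2$ experiments in expectation under $P$.*

*(ii) Some prior supported on at most $k^N$ graphs has $B(P)\ge v_N-c_2N/k^2$.* ■

The proof gives $c_1=10^{-7}$ and $c_2=1201$, which we have not tried to optimize.

Part (i) also has a form that mentions no prior. Let background knowledge restrict Nature to *any* set of at most $k^N$ graphs. Every prior on this set has entropy at most $N\ln k$. By the minimax theorem for finite games, a single mixed strategy is then correct on every DAG and has expected cost at most $v_N-c_1N/k^2$ on each graph in the set. By (ii), no better order of savings follows from the size of the set alone.

Solving for $k$ shows that, for $1/N\le\delta\le N$, the entropy Nature needs to keep the shortfall at most $\delta$ is

$$\frac N2\ln\frac N\delta+O(N).$$

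(When (ii) would require $k>N/90$, the uniform prior gives this bound.) The table collects the main cases.

| Shortfall allowed | Entropy needed |
|---|---|
| None | $\ln N!-\Theta(N)$ |
| One experiment | $\frac12\ln N!+O(N)$ |
| $\varepsilon N$ experiments | $\frac N2\ln(1/\varepsilon)+O(N)$ |

In equilibrium Nature can disclose only a vanishing fraction of the information in the graph. At the price of a single experiment it can disclose about half.

The obvious way for Nature to economize is not the best one. If it announces a division into $N/k$ consecutive tiers of $k$ variables each, the shortfall is about $N/(3k)$. The prior in (ii) has no such boundaries. It is a truncated Mallows (1957) distribution, which weights an order by its distance from a reference order.

For the Scientist we extend the notion of a block to general graphs. A block is a connected component of the edges that remain unoriented, and it is *complete* if all its members are adjacent. The main ingredient of (i) is the following strategy.

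**Strategy** *(1) Put the variables in a uniformly random list. Intervene on the first, and then on each variable whose block is incomplete when its turn comes. (2) While some block has four or more members, intervene on a uniformly chosen member of it. (3) Resolve the remaining blocks from left to right. In a block of three, intervene on the variable most likely to be in the middle, given the order of the variables to its left.*

The prior is consulted only in blocks of three. The proof shows that a prior which offers little advantage there must have high entropy, unless it puts enough weight on incomplete graphs for a simpler strategy to make the savings.

## 5. Conclusion

We have described every equilibrium strategy of Nature in the single intervention game, and have determined up to a constant factor the savings that a bound on Nature's entropy guarantees. Three questions remain open.

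1. The information that Nature can disclose in equilibrium has a supremum between $\lfloor N/2\rfloor$ and $N-1$ bits. We do not know its leading constant.

2. We do not know whether the least shortfall at entropy $N\ln k$ is asymptotic to a constant multiple of $N/k^2$ when $1\ll k\ll N$.

3. The Strategy uses exact conditional probabilities under the prior. We have not considered the cost of computing them, or of estimating them from previously solved problems.

## Appendix: Proofs

We write $a_+=\max(a,0)$. The *cost* of a strategy on a graph is its expected number of experiments on that graph.

### Complete Graphs

Call a strategy for complete graphs *plain* if it intervenes only in blocks with at least two members and stops exactly when none is left. If $P$ is positive on all complete graphs and zero elsewhere, then a plain strategy attains $B(P)$. Indeed, every other experiment has a known outcome, and stopping earlier risks an error.

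For an intervention on the $i$th member of a block of size $m\ge2$, put

$$\varphi=\mathbf 1\{i=1\}-\mathbf 1\{i=2\}-\mathbf 1\{i=m-1\}+\mathbf 1\{i=m\}.$$

**Lemma 1** *A plain strategy on $n\ge2$ variables performs exactly $v_n+\frac13\sum\varphi$ experiments, where the sum runs over its interventions.*

**Proof** Let $g(0)=g(1)=0$ and $g(m)=v_m$ for $m\ge2$. Equivalently,
$$3g(m)=2m-1+\mathbf 1\{m=0\}-\mathbf 1\{m=1\}.$$
Hence $1+g(i-1)+g(m-i)-g(m)=\varphi/3$. Sum this identity over the interventions. ■

If the target is uniform in its block, then $E\varphi=0$. If $m=2$, then $\varphi=0$.

**Lemma 2** *The functions $\chi_M$ are a basis of the space of balanced functions.*

**Proof** Permuting three consecutive variables changes only the signs of pairs among those three, and a matching contains at most one such pair. If $M$ contains none, the four terms in (1) are equal. If it contains one, both sides vanish. So $\chi_M$ is balanced.

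For balanced $f$ and $x<y$, define a function on orders of the other variables by

$$(\partial_{xy}f)(uw)=\tfrac12\big(f(u\,xy\,w)-f(u\,yx\,w)\big).$$

Equation (1) says that the right side is unchanged when the pair is moved past a neighboring variable. The definition is therefore independent of where the pair is inserted. Inserting it at the front shows that $\partial_{xy}f$ is balanced. Inserting one pair at the front and another at the back shows that the operators for disjoint pairs commute. Let $\lambda_M(f)$ be the average value of the function obtained by applying the operators for all pairs in $M$.

We claim that $f=0$ if all $\lambda_M(f)$ vanish. This is clear for at most one variable. In general, induction gives $\partial_{xy}f=0$ for every pair. Then $f$ is invariant under swaps of neighbors, so it is constant, and $\lambda_\emptyset(f)=0$ proves the claim.

Finally, $\partial_{xy}\chi_M$ equals $\chi_{M\setminus\{\{x,y\}\}}$ if $\{x,y\}\in M$ and is zero otherwise. Also, $\chi_M$ has average zero for $M\ne\emptyset$. Thus $\lambda_M(\chi_{M'})=\mathbf 1\{M=M'\}$. The $\chi_M$ are therefore independent, and the claim gives $f=\sum_M\lambda_M(f)\chi_M$. ■

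### General Graphs

For a set $S$ of intervention targets, let $[G]_S$ consist of the DAGs that have the same adjacencies and v-structures (unshielded colliders) as $G$, and agree with $G$ on all edges touching $S$. An edge is *open* if both of its directions occur in $[G]_S$. The *blocks* are the connected components of the graph of open edges, including single variables. An edge $x\to y$ is *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup\{x\}$. We then call $y$ a *covered child* of $x$.

We use four known facts.

- **(F1)** If the experiments include two different targets or a passive observation, then the graphs consistent with their outcomes are exactly those in $[G]_S$ (Hauser and Bühlmann, 2012, Theorem 10).
- **(F2)** When the open edges are drawn undirected, there is no partially directed cycle and no induced subgraph $x\to y-z$ (ibid., Theorem 18). Consequently all edges within a block are open, a directed path between members of a block stays in the block, and all members have the same parents outside it.
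- **(F3)** Reversing a covered edge gives a DAG with the same adjacencies and v-structures (Chickering, 1995). Hence a covered edge that does not touch $S$ is open.
- **(F4)** A further intervention changes only the block $C$ of its target, and acts there as if the induced subgraph $G[C]$ were the whole graph (Hauser and Bühlmann, 2014, Lemma 1).

For each $G$ fix a topological order. If $y$ has parents, let $\ell(y)$ be the last of them. The edges $\ell(y)\to y$ form a forest $F$ that contains every covered edge. Let $W(y)$ consist of the covered children of $y$ together with $\ell(y)$, if it exists. These objects are used only in the analysis.[^2]

**Lemma 3** *(a) The Scientist can determine the open edges from her first intervention onward. (b) Every block is connected in $F$. (c) If the block of $y$ has at least two members, it contains a member of $W(y)$.*

**Proof** (a) By (F1) we need only consider a single intervention, on $x$. Let $G^x$ be the manipulated graph, and let $\mathcal D$ be the set of DAGs Markov equivalent to $G^x$ in which $x$ has no parents. The outcome determines $\mathcal D$. By (F1), deleting the edges into $x$ maps $[G]_{\{x\}}$ into $\mathcal D$.

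Conversely, take a member of $\mathcal D$ and add the edges from $\mathrm{Pa}_G(x)$ to $x$. The descendants of $x$ are the same throughout $\mathcal D$, being the variables dependent on $x$, so no cycle arises. The addition creates the v-structures that $G$ has at $x$, and destroys exactly those of the form $u\to z\leftarrow x$ with $u\in\mathrm{Pa}_G(x)$. It has the same effect on $G^x$, so the result lies in $[G]_{\{x\}}$. The open edges are therefore those whose direction varies in $\mathcal D$.

(b) For a block $C$, the graph $G[C]$ is connected and has no v-structure. It has a unique source, since a shortest path between two sources would contain a v-structure. Suppose $y\in C$ has a parent $u\in C$ with $u\ne\ell(y)$. The edge $u\to y$ is open, so $u$ is adjacent to $\ell(y)$. Then $u\to\ell(y)\to y$, and (F2) gives $\ell(y)\in C$. Thus iterating $\ell$ leads from any member to the source without leaving $C$.

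(c) This has just been shown unless $y$ is the source. The second member of $C$ in the topological order has the source as its only parent in $C$. By (F2) it is a covered child of the source. ■

The *list strategy* $\mathcal L$ puts the variables in a uniformly random list. It intervenes on the first, and then on each variable whose block has at least two members when its turn comes. If it ends after only one experiment, it adds a passive observation. By (F1) it always identifies $G$.

The strategy $\mathcal L^*$ is the same, except that after the first experiment it resolves any block consisting of a path on three variables by one intervention on the center. By (F4), $\mathcal L^*$ never uses more experiments than $\mathcal L$. The two coincide on complete graphs.

Call a variable *regular* if it has exactly one child in $F$ and that child is covered. Let $r=r(G)\ge1$ be the number of irregular variables. A *kite* is a graph on four variables with edges $a\to b$, $a\to c$, $a\to d$, $b\to c$ and $b\to d$.

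**Lemma 4** *(a) For $N\ge5$, $\mathcal L$ costs at most $v_N$ on every graph, and $\mathcal L^*$ costs at most $v_N-r(G)/100$ on every incomplete graph $G$. (b) For $N=4$, $\mathcal L^*$ costs at most $v_4$, and strictly less unless $G$ is complete or a kite.*

**Proof** (a) Put $d(y)=|W(y)|$ and

$$\Delta=2(N-1)-\sum_y d(y)\ge0,\qquad \Lambda=\sum_y(d(y)-2)_+.$$

A variable forms a block by itself once its turn has passed. By Lemma 3(c), $y$ is therefore skipped if it is not first and comes after all of $W(y)$. This has probability $1/(d(y)+1)$ if $d(y)\ge1$, and probability $1-1/N\ge2/3$ if $d(y)=0$.

Set $h(0)=0$ and $h(d)=\frac1{d+1}-\frac{4-d}6$ for $d\ge1$. The function $h$ is nondecreasing and satisfies $h(d)\ge(d-2)_+/12$. Each $y$ is skipped with probability at least $(4-d(y))/6+h(d(y))$. Summing gives

$$\sigma:=v_N-\mathrm{cost}(\mathcal L)\ \ge\ \frac\Delta6+\sum_y h(d(y))-\eta,\tag{3}$$

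where $\eta$ is the probability of the added passive observation. By (F3), that observation occurs only if the first variable touches every covered edge.

Next we bound $r$. An irregular variable has no covered child or has at least two children in $F$. Variables of the second kind are fewer than the leaves of $F$, which are of the first kind. Variables of the first kind have $d(y)\le1$. Hence

$$r\le2\sum_y(2-d(y))_+=2(2+\Delta+\Lambda).\tag{4}$$

We also need a case in which $\mathcal L^*$ improves on $\mathcal L$.

(∗) *Suppose $y$ has covered children $z,z'$, and $T=\{y,z,z'\}$ has one or two neighbors in $F$ outside $T$. Then $\mathcal L^*$ costs at least $1/15$ less than $\mathcal L$.*

Indeed, with probability at least $1/10$ these neighbors precede all of $T$ in the list. Then $T$ becomes a block, by Lemma 3(b) and (F3). It is a path, because $z$ and $z'$ have the same parents and so are not adjacent. With conditional probability $2/3$, $y$ is not the first of the three, and $\mathcal L$ spends two experiments where $\mathcal L^*$ spends one.

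Let $\kappa$ be the number of covered edges. There are three cases.

*Case 1: $\kappa=0$.* By the proof of Lemma 3(c), all blocks are single variables. Both strategies cost $2\le v_N-N/100$.

*Case 2: $\kappa\ge1$ and no variable touches every covered edge.* Then $\eta=0$ and $\sigma\ge(\Delta+\Lambda)/12$. If $\Delta+\Lambda\ge1$, then (4) gives $\sigma\ge r/72$. Otherwise all edges of $F$ are covered and, ignoring directions, they form a path through all the variables. If the root is an end of this path, $G$ is complete. If not, then $r=3$, and (∗) at the root saves $1/15>r/100$.

*Case 3: $\kappa\ge1$ and some $y$ touches every covered edge.* Then $d(y)\ge\kappa$ and $\Delta\ge N-1-\kappa$, so (3) gives

$$\sigma\ge\frac{N-5}6+\frac1{\kappa+1}-\eta.$$

We have $\eta\le2/N$ if $\kappa=1$ and $\eta\le1/N$ otherwise. In both cases $\eta\le1/(\kappa+1)$. For $N\ge6$ it follows that $\sigma\ge(N-5)/6\ge N/100$. For $N=5$ and $\kappa\le3$ we get $\sigma\ge1/20=N/100$. For $N=5$ and $\kappa=4$ we get $\sigma\ge0$. Here $F$ is a star in which $y$ has at least three covered children, and (∗) saves $1/15>N/100$. Since $r\le N$, this proves (a).

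(b) The strategy $\mathcal L^*$ uses two experiments unless the three variables left after the first experiment form a complete block. In that event it uses $1+5/3$ on average, and the three variables lie on a directed path of two covered edges. If $G$ has $j$ such paths, the cost is at most $2+j/6$.

Each such path is determined by its last variable, which has depth at least two in the forest of covered edges. Thus $j\le2$, with equality only for the depths $0,1,2,3$ or $0,1,2,2$. These give a complete graph and a kite, respectively. ■

### The Equilibria

**Proof of Theorem 1** *Sufficiency.* Let $P$ be positive on complete graphs, zero elsewhere, and of the form (2). It is balanced by Lemma 2. After any history, the posterior is $P$ conditioned on the current ordered division into blocks.

Let $x$ belong to a block of size $m\ge3$, and let $p_j$ be the posterior probability that it is the $j$th member. By (1), the probability that $x$ occupies one of the places $j-1,j,j+1$ is $3p_j$. Thus

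$$p_{j-1}-2p_j+p_{j+1}=0\qquad(1<j<m).\tag{5}$$

So $p_j$ is affine in $j$, and an intervention on $x$ has $E\varphi=p_1-p_2-p_{m-1}+p_m=0$. By Lemma 1 every plain strategy has expected cost $v_N$, whence $B(P)=v_N$. By Lemma 4 no prior achieves more.

*Necessity.* Suppose $B(P)=v_N$. By Lemma 4, $\mathcal L^*$ is a best response and costs exactly $v_N$ on each graph in the support of $P$. For $N\ge5$ these graphs must be complete.

For $N=4$ they are complete graphs or kites. Suppose the support contains a kite, labeled as above. A first intervention on $b$ returns the equivalence class of the graph with edges $a\to c\leftarrow b$ and $a\to d\leftarrow b$. No other kite and no complete graph gives this outcome. The Scientist can then stop after one experiment and improve on $\mathcal L^*$, a contradiction. So in all cases the support consists of complete graphs.

Suppose it contains $u\,xy\,w$ but not $u\,yx\,w$. With positive probability the former is true and $x,y$ are last in the list. The Scientist can then omit her final experiment, again a contradiction. The support is therefore closed under swaps of neighbors, so it contains every order.

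Finally, suppose (1) fails for some $u,x,y,z,w$. With positive probability the true order begins with $u$ and ends with $w$, and $x,y,z$ are last in the list. The Scientist then reaches a state in which only this block of three is unresolved. Its most likely middle variable has probability greater than $1/3$, so choosing it improves on the uniform choice of $\mathcal L^*$. Hence $P$ is balanced. Lemma 2 gives a unique expansion in the $\chi_M$, and its constant term is the average of $P$, namely $1/N!$. ■

**Proof of Corollary 1** Each posterior is proportional to $\prod_{e\in E}(1\pm\theta_es_e)$ with $0<\theta_e<1$, and every choice of signs has positive probability. The reports save nothing exactly when all these posteriors are least favorable. If $E$ is a matching, expanding the product gives the form (2).

Otherwise $E$ contains pairs $\{x,y\}$ and $\{y,z\}$. When $x,y,z$ are consecutive, the factor that depends on their internal order is
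$$(1+as_{xy})(1+bs_{yz})(1+cs_{zx}),$$
where $ab\ne0$, and $c=0$ if the third pair is not in $E$. Its values at $xyz$ and $zyx$ sum to $2(1+ab-bc-ca)$, and similarly for the other two middles. Balance requires $ab=bc=ca$, hence $a=b=c$. This fails for some choice of signs. ■

**Proof of Corollary 2** Condition on the first $N-m$ variables of the order, where $m\ge2$. The rest form a single block. By (5), the position probabilities of any member are affine with mean $1/m$, so $p_1\le p_1+p_m=2/m$. Multiply over $m=2,\dots,N$. ■

### The Entropy Bound

Let $\pi=(\pi_1,\dots,\pi_N)$ be a random order, and divide the positions into $t$ fixed intervals. Call $j$ *interior* if $j-1,j,j+1$ lie in one interval. For such $j$ put $T_j=\{\pi_{j-1},\pi_j,\pi_{j+1}\}$ and

$$\mu_j(x)=\Pr(\pi_j=x\mid\pi_1,\dots,\pi_{j-2},T_j),\qquad \gamma_j=E\max_{x\in T_j}\mu_j(x)-\tfrac13\ge0.$$

Thus $\gamma_j$ is the advantage in guessing the middle of the triple. Let $\Gamma$ be the sum of the $\gamma_j$ over interior positions.

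**Lemma 5** *For every $K\ge1$, $\;H(\pi)\ge N\ln K-38K^2\Gamma-5Kt$.*

**Proof** Fix $i$ and $n\ge1$ such that $i,\dots,i+n$ lie in one interval. Put $p_x(j)=\Pr(\pi_j=x\mid\pi_1,\dots,\pi_{i-1})$. For $i<j<i+n$,

$$D_x(j):=p_x(j-1)-2p_x(j)+p_x(j+1)=E\big[\mathbf 1\{x\in T_j\}(1-3\mu_j(x))\,\big|\,\pi_1,\dots,\pi_{i-1}\big].$$

The three numbers $1-3\mu_j(x)$ sum to zero and at most two are negative. Their positive parts therefore sum to at most $6(\max_x\mu_j(x)-1/3)$. By Jensen's inequality,

$$E\sum_xD_x(j)_+\le6\gamma_j.\tag{6}$$

Summation by parts gives the trapezoid identity

$$\frac{n+1}2\big(p_x(i)+p_x(i+n)\big)=\sum_{l=0}^np_x(i+l)+\sum_{l=1}^{n-1}\frac{l(n-l)}2D_x(i+l).$$

The first sum on the right is at most 1, since $x$ occupies only one position. Also $l(n-l)\le n^2/4$. Consequently

$$p_x(i)\le\frac2n+\frac n4\sum_{l=1}^{n-1}D_x(i+l)_+.\tag{7}$$

Let $q_i=p_{\pi_i}(i)$ be the conditional probability of the variable that actually comes next. If $p\ge4/n$, then $p\le2(p-2/n)$. Hence (6) and (7) give

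$$\Pr(q_i\ge4/n)\le2E\sum_x\big(p_x(i)-2/n\big)_+\le3n\sum_{l=1}^{n-1}\gamma_{i+l}.$$

This applies to all but at most $nt$ positions $i$. Therefore

$$\sum_{i=1}^N\Pr(q_i\ge4/n)\le3n^2\Gamma+nt.$$

For $u\ge0$ take $n=\lceil4e^u\rceil\le5e^u$. The chain rule for entropy now yields

$$\begin{aligned}
H(\pi)=\sum_iE\ln\frac1{q_i}&\ge\int_0^{\ln K}\sum_i\Pr(q_i<e^{-u})\,du\\
&\ge\int_0^{\ln K}\big(N-75e^{2u}\Gamma-5e^ut\big)\,du\ \ge\ N\ln K-38K^2\Gamma-5Kt.\qquad■
\end{aligned}$$

Put $\rho(G)=0$ for complete $G$ and $\rho(G)=r(G)$ otherwise.

**Lemma 6** *For every $G$, the expected number of blocks left by stage (1) of the Strategy is at most $3+9\sqrt{N\rho(G)}$. All of these blocks are complete.*

**Proof** Once its turn has passed, a variable lies in a complete block and remains in one. This proves the second statement. If $G$ is complete, the stage consists of one intervention and leaves at most three blocks.

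Otherwise, delete from $F$ the edges that leave irregular variables. What remains is a division of the variables into $r$ directed paths of covered edges, which we call *strands*. Each strand induces a complete subgraph, and it is attached to the rest of $F$ only at its ends.

Let $y$ be the $i$th variable on a strand of $m$ variables. Suppose $y$ is not first in the list and is intervened on in stage (1). Its block is then incomplete, so it is not contained in the strand. By Lemma 3(b), the block contains the whole stretch from $y$ to one end of the strand. No member of an incomplete block has had its turn, so $y$ is the earliest of that stretch in the list. This has probability at most $1/i+1/(m-i+1)$.

These bounds sum to at most $4\sqrt m$ over the strand, and by the Cauchy–Schwarz inequality to at most $4\sqrt{rN}$ over all strands. Including the first experiment, the expected number of interventions is at most $1+4\sqrt{rN}$. Each intervention cuts a strand in at most two places, and by (F3) each resulting piece lies within a block. The expected number of blocks is thus at most $r+2+8\sqrt{rN}\le2+9\sqrt{rN}$. ■

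**Proof of Theorem 2(i)** We first specify the Strategy fully. Let $\omega$ denote the list together with the outcomes of stage (1). Line up the $t$ resulting blocks by their smallest labels, and write the members of each in their true causal order. This gives an order $\pi$ divided into $t$ intervals. Define $\mu_j$, $\gamma_j$ and $\Gamma$ from the distribution of $\pi$ given $\omega$.

Stage (2) uses fresh randomness and always treats the leftmost eligible block. In stage (3), on reaching a block in positions $j-1,j,j+1$, the Scientist knows $\pi_1,\dots,\pi_{j-2}$ and $T_j$. She intervenes on a maximizer of $\mu_j$. As in $\mathcal L$, she adds a passive observation if only one experiment was performed in all. The Strategy is correct on every DAG.

*Comparison with $\mathcal L$.* Suppose for the moment that the choices in stage (3) are uniform too. We claim that the cost is then that of $\mathcal L$. By (F4), stage (1) makes the first intervention of $\mathcal L$ and precisely those that $\mathcal L$ makes in incomplete blocks. Consider a block of size $m\ge2$ left by stage (1). None of its members has had its turn when it is formed, so their relative order in the list is uniform. By (F4) and Lemma 1, both strategies spend $v_m$ experiments on it in expectation. This proves the claim, and by Lemma 4 the common cost is at most $v_N$.

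*The savings.* In stage (2) a uniformly chosen member occupies a uniformly chosen position. Given $\omega$, the positions chosen are therefore independent of $\pi$. They can be generated by ranking all positions at random and always choosing the first-ranked position of the block.

An interior triple survives as a block if the positions next to it in its interval, of which there are at most two, are ranked before its own three. This has probability at least $1/10$. Choosing the most likely middle then saves $\gamma_j$ on average. The Strategy thus has expected cost at most $v_N-E\Gamma/10$.

By Lemma 4, $\mathcal L^*$ has expected cost at most $v_N-E\rho/100$. The better of the two strategies saves at least

$$\delta:=\max\{E\Gamma/10,\ E\rho/100\}.$$

*The entropy.* The order $\pi$ is a function of $G$ and $\omega$, so $H(\pi\mid\omega)\le H(P)\le N\ln k$. Apply Lemma 5 with $K=3k$ for each $\omega$ and average. Lemma 6 and Jensen's inequality give

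$$N\le N\ln3\le342k^2E\Gamma+15k\,Et\le3420k^2\delta+45k+1350k\sqrt{N\delta}.$$

Since $45k\le N/2$, the number $z=k^2\delta/N$ satisfies $3420z+1350\sqrt z\ge1/2$. Hence $z\ge10^{-7}$. ■

### Nature's Reply

For $0<q<1$, the Mallows prior $Q$ gives each order probability proportional to $q^{\mathrm{inv}}$. Here $\mathrm{inv}$ is the number of pairs that appear in decreasing order of their labels.

**Lemma 7** $B(Q)\ge v_N-\frac43(1-q)^2N$.

**Proof** Once the ordered division into blocks is known, the inversions between blocks are fixed. After any history, the order within each block therefore again has a Mallows distribution with parameter $q$.

Write $[n]=(1-q^n)/(1-q)$. In a block of size $m\ge2$, let $x$ have $a$ members with smaller labels and $b$ with larger labels. Let $p_j$ be the probability that $x$ is the $j$th member. Conditioning on the first member gives

$$p_1=\frac{q^a}{[m]},\qquad p_2=\frac{q^{a-1}[a]+q^{2a+1}[b]}{[m][m-1]}.$$

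Put $\alpha=1-q^a$ and $\beta=1-q^b$. We have $[m-1]=[a]+q^a[b]$. We also have $q^{a-1}\alpha\le\alpha$, including when $a=0$. Therefore

$$[m][m-1](p_1-p_2)=q^{2a}\beta-q^{a-1}\alpha\ge(1-\alpha)^2\beta-\alpha\ge\beta-\alpha-2\alpha\beta.$$

Reversing both the order and the labels preserves the distribution and exchanges $a$ with $b$. Hence
$$[m][m-1](p_m-p_{m-1})\ge\alpha-\beta-2\alpha\beta.$$
Add the two inequalities and use $\alpha,\beta\le(1-q)[m-1]$. Every intervention then has $E\varphi\ge-4(1-q)^2$ given the history. A plain strategy makes fewer than $N$ interventions, so Lemma 1 completes the proof. ■

**Proof of Theorem 2(ii)** If $k\le30$, the asserted lower bound with $c_2=1201$ is negative, and a single graph will do. Otherwise put $\varepsilon=30/k$, $q=1-\varepsilon$ and $J=\lceil kN/4\rceil$. Let $P$ be $Q$ conditioned on $\mathrm{inv}\le J$.

Encode an order by recording, for each position, the number of later variables with smaller labels. These $N$ digits determine the order and sum to $\mathrm{inv}$. The support of $P$ therefore has size at most

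$$\binom{J+N}{N}\le\big(e(k/4+2)\big)^N\le k^N.$$

Under $Q$ the digits are independent truncated geometric variables. Each is stochastically dominated by a variable $Z$ with $\Pr(Z=j)=\varepsilon q^j$. Since $q(1+\varepsilon/2)\le1-\varepsilon/2$, we have $E(1+\varepsilon/2)^Z\le2$. Using $1+\varepsilon/2\ge e^{\varepsilon/3}$, Markov's inequality gives

$$Q(\mathrm{inv}\ge J)\le2^Ne^{-\varepsilon J/3}\le e^{-N}.$$

Take a best response to $P$ and turn it into a plain strategy. To do so, omit passive observations and interventions on blocks of size one, and finish in any plain manner if the best response stops or is undefined too early.

On an order with $\mathrm{inv}<J$, the best response cannot stop while a block of size at least two remains. Swapping two neighbors in that block would give another order in the support of $P$ with the same outcomes. On these orders the conversion therefore adds no experiments, and on all others the plain strategy uses fewer than $N$. Hence $B(Q)\le B(P)+Ne^{-N}$.

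Finally, $e^{-N}\le N^{-2}\le k^{-2}$, and Lemma 7 gives

$$B(P)\ge v_N-\tfrac43\varepsilon^2N-Ne^{-N}\ge v_N-1201\,N/k^2.\qquad■$$

[^1]: The linear space in Theorem 1 is known in algebra. Reiner et al. (2014) study statistics of disjoint pairs on permutations in connection with a Gelfand model of the symmetric group. Equation (1) is dual to the relation $[[x,y],z]=0$ of parastatistics (see Loday and Popov, 2007), and our Lemma 2 is a case of the Poincaré–Birkhoff–Witt theorem. We prove it directly but claim no novelty for it. Our contribution is the identification of this space with the equilibria of the game.

[^2]: The central role of covered edges in choosing interventions, and the fact that they form a forest, appear in Choo et al. (2022). The count of skipped variables in Lemma 4 adapts the random order proof of the Caro–Wei bound on independent sets (see Alon and Spencer, 2008).
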